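# EXACT OUTLIER RECOVERY IN ROBUST OPTIMAL TRANSPORT: A SHORT PROOF WITH SPLITTINGS, SIGNS AND WEIGHTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Penalized-weight robust optimal transport (PW-ROT) fits a model under a bounded cost and flags the observations that the fitted model cannot reach cheaply. Its main theorem bounds the estimation error, shows that the flags recover the outliers exactly, and shows that the threshold must grow for Gaussian inliers. We give a shorter, self-contained proof of this theorem and of its corollary for a fixed fraction of outliers. The error bound comes from writing the empirical and clean criteria as infima over one set. The necessary growth comes from one second-moment computation with random signs. The corollary comes from keeping the weights as variables, which treats hard and soft costs together and never differentiates the robust cost. No hypothesis is added, and the lower bound on the threshold improves from $\sigma^2\max\{d,2\log n\}$ to $\sigma^2(d+2\log n)$.

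## 1 INTRODUCTION

Estimators based on optimal transport (OT) become resistant to outliers when the ground cost is capped (Mukherjee et al., 2021; Ma et al., 2026). Anonymous (2027), cited below as [PW], introduces a family of capped costs with a threshold $\lambda$ and a power $r\ge1$. Its main theorem, Theorem 4.2, states when the resulting flags identify the outliers. Its Corollary 4.3 treats Gaussian location with any fixed outlier fraction below one half.

The original proofs use stability bounds in two metrics, two separate lower bounds for Gaussian samples, and an analysis of stationary points that distinguishes $r=1$ from $r>1$. We ask: *how much of this does exact recovery require?* Our approach is to leave the inner minimizations unevaluated. A transport value is an infimum over a set that does not depend on the data, and the robust squared cost is a minimum of quadratics.

**Contributions.**

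1. **Estimation and recovery from one formula (Appendices A.1 and A.2).** Describing a plan as a splitting of the target gives the error bound, the bounded differences needed for recovery, and the sandwich inequality of [PW]. We use no total-variation bound, duality theorem or metric property of OT.
2. **One argument for necessity (Appendix A.2).** By symmetry, the far inliers have a small mean, so no choice of center brings them all much closer. This covers all dimensions at once and strengthens the bound.
3. **One argument for all powers (Appendix A.3).** Comparing the optimal weights with the true labels, and then freezing them, proves the fixed-fraction corollary.

**Organization.** Section 2 credits earlier work and Section 3 records the two formulas we use. Section 4 states the results, numbered as in [PW], and compares the proofs. Section 5 gives the scope. Complete proofs are in Appendix A and use no result of [PW].

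## 2 Related Work

The only earlier proof of these results that we know is the one in [PW]. Our ingredients have precedents in three areas.

**Minimum-distance estimation.** Passing from uniform closeness of criteria to closeness of minimizers is classical (Donoho & Liu, 1988). Nietert et al. (2023) study minimum-distance estimation with partial transport. For the clipped metric cost, Ma et al. (2026) bound the effect of contamination through duality. Our label construction is a finite case of gluing (Villani, 2009, Ch. 1), which [PW] applies to the inliers. We apply it to the whole sample, which removes the need for a second stability bound.

**Latent weights.** Representing a loss as a minimum of quadratics is the half-quadratic construction (Geman & Reynolds, 1992; Black & Rangarajan, 1996), and freezing the weights underlies reweighted least squares (Beaton & Tukey, 1974). The closest precedent for our comparison with the true labels is Carlone (2022, Prop. 6), on truncated least squares with binary weights. Huber (1984) studies breakdown for bounded losses, and Klooster & Nielsen (2025) prove an asymptotic oracle property for scalar redescending estimators.

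**Enclosing balls.** The necessity statement is a lower bound on the smallest ball containing the inliers. Henze & Klatt (2026) study its extreme-value asymptotics for spherically symmetric samples. Bounding its squared radius below by a variance is standard (see Lim & McCann, 2020), and [PW] does so with all the inliers. We use only the far ones, together with the sign symmetry familiar from self-normalized sums (Efron, 1969).

## 3 Weights and Splittings

**Weights.** For $\lambda>0$ and $r\ge1$, the PW-ROT cost is

$$\rho(C)=\min_{0\le w\le1}\Big\{\tfrac1r w^rC+\lambda(1-w)\Big\},\qquad C\ge0. \tag{1}$$

Directly from (1), $\rho$ is nondecreasing and 1-Lipschitz, with values in $[0,\lambda]$. The expression in braces is convex in $w$ with derivative $w^{r-1}C-\lambda$, so it is minimized by

$$w^\star(C)=\begin{cases}1,&C\le\lambda,\\ (\lambda/C)^{1/(r-1)},&C>\lambda,\ r>1,\\ 0,&C>\lambda,\ r=1.\end{cases} \tag{2}$$

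**Splittings.** For a bounded continuous cost $g$, let $\mathrm{OT}_g$ be the infimum of $\mathbb Eg(X,Y)$ over couplings. A *splitting* of a probability measure $\nu$ is a list of probability measures $\beta_1,\dots,\beta_n$ whose average is $\nu$. Then

$$\mathrm{OT}_g\Big(\frac1n\sum_{i=1}^n\delta_{x_i},\ \nu\Big)=\inf_{\text{splittings of }\nu}\ \frac1n\sum_{i=1}^n\int g(x_i,y)\,d\beta_i(y). \tag{3}$$

Indeed, a splitting gives the coupling $\frac1n\sum_i\delta_{x_i}\otimes\beta_i$. Every coupling has this form, with $\beta_i$ the law of $Y$ given $X=x_i$, even when points coincide. The feasible set in (3) does not involve the points, and each point enters only its own summand.

## 4 Theoretical Analysis

**Setting.** The observations $x_1,\dots,x_n$ lie in a closed set $\mathcal X\subseteq\mathbb R^d$. A fixed partition divides the indices into $N=n-m$ inliers $\mathcal I$ and $m$ outliers $\mathcal O$, with $\epsilon_n=m/n<1/2$ as in [PW, Appendix D.1]. The inliers are i.i.d. with law $P$. The outliers are arbitrary and may depend on the inliers. We write $P_n$ and $P_{\mathcal I}$ for the empirical laws of the sample and of the inliers.

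Let $c\ge0$ be a continuous ground cost and put $h=\rho\circ c$. For a model $\{\nu_\theta:\theta\in\Theta\}$ on $\mathcal X$, with $\Theta\subseteq\mathbb R^p$ closed, set

$$F_n(\theta)=\mathrm{OT}_h(P_n,\nu_\theta),\qquad J(\theta)=\mathrm{OT}_h(P,\nu_\theta).$$

The estimator $\hat\theta_n$ is any minimizer of $F_n$. Given $\alpha\in(0,1]$, a point $x$ is *flagged at* $\theta$ if $\nu_\theta\{y:c(x,y)\le\lambda\}<\alpha$. The set $\hat{\mathcal O}$ consists of the indices flagged at $\hat\theta_n$. For the point target $\nu_\theta=\delta_\theta$, being flagged means $c(x,\theta)>\lambda$.

We begin with the sandwich inequality. The main theorem does not depend on it, but it follows at once from (3). Let $\hat Q_n(\theta)$ be the infimum of $\mathrm{OT}_h(P_{\mathcal I},\nu')$ over probability measures $\nu'$ with $(1-\epsilon_n)\nu'\le\nu_\theta$.

**Proposition 4.1 (Sandwich).** *Let $\Delta\ge0$ and $U=\bigcup_{i\in\mathcal O}\{y:c(x_i,y)<\lambda+\Delta\}$. If $\nu_\theta(U)\le\tau$, then*

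$$0\le(1-\epsilon_n)\hat Q_n(\theta)+\epsilon_n\lambda-F_n(\theta)\le\epsilon_n\big(\lambda-\rho(\lambda+\Delta)\big)+\lambda\tau .$$

(Proof: Appendix A.1.)

### 4.1 Estimation, recovery and necessity

**Common setting.** We keep the standing assumptions of [PW].

- *Cost.* For some $L<\infty$, $|h(x,y)-h(x',y)|\le L\|x-x'\|$ for all $x,x',y$.
- *Model.* The map $\theta\mapsto\nu_\theta$ is weakly continuous, and $J$ has a unique minimizer $\theta_0$, with value $J_0<\lambda$. With $M=J-J_0$, the set $\{M\le s\}$ is compact for each $s<\lambda-J_0$.

Since $0\le h\le\lambda$, the first assumption gives

$$|h(x,y)-h(x',y)|\le d_\lambda(x,x'):=\min\{L\|x-x'\|,\lambda\}. \tag{4}$$

For $s\ge0$ and $\delta\in(0,1)$, define

$$b(s)=\sup\{\|\theta-\theta_0\|:M(\theta)\le s\},\qquad T_n=\mathrm{OT}_{d_\lambda}(P_{\mathcal I},P),\qquad t_n(\delta)=\mathbb ET_n+\lambda\sqrt{\frac{\log(1/\delta)}{2N}}.$$

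For $t>0$, let $\mathcal G_\lambda(t)$ be the set of points flagged at no $\theta$ with $\|\theta-\theta_0\|\le t$, and $\mathcal B_\lambda(t)$ the set of points flagged at every such $\theta$. Sets whose probabilities appear in a hypothesis are understood to be measurable.

**Theorem 4.2 (Main theorem of [PW], with a stronger part (c)).** *Evaluate all of the above at a threshold $\lambda=\lambda_n$, which may depend on $n$.*

(a) Estimation. *Put $s_n=2\lambda_n\epsilon_n+2T_n$. For every sample with $s_n<\lambda_n-J_0$, minimizers exist and each satisfies $\|\hat\theta_n-\theta_0\|\le b(s_n)$. Suppose also that, for some $\kappa,t_0>0$, we have $s_n<\kappa t_0^2$ and $M(\theta)\ge\kappa\min\{\|\theta-\theta_0\|^2,t_0^2\}$ on $\Theta$. Then $\|\hat\theta_n-\theta_0\|\le(s_n/\kappa)^{1/2}$.*

(b) Exact recovery. *Put $\bar s_n=2\lambda_n\epsilon_n+2t_n(\delta)$, and suppose that $\bar s_n<\lambda_n-J_0$ and $b(\bar s_n)\le t$. If $P(\mathcal X\setminus\mathcal G_{\lambda_n}(t))\le\delta/n$ and every outlier belongs to $\mathcal B_{\lambda_n}(t)$, then $\hat{\mathcal O}=\mathcal O$ with probability at least $1-2\delta$.*

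(c) Necessity of growth. *Let $\mathcal U$ be a neighborhood of $\theta_0$, and let $S_n$ consist of the points flagged throughout $\mathcal U$. If $\mathbb P(\hat\theta_n\in\mathcal U)\to1$ and $NP(S_n)\to\infty$, then with probability tending to one an inlier is flagged. For $P=\mathcal N(\theta_0,\sigma^2I_d)$, the point target and $c(x,y)=\|x-y\|^2$, the same conclusion holds for every estimator as soon as*

$$\lambda_n\le(1-\eta)\,\sigma^2(d+2\log n)$$

*for a fixed $\eta\in(0,1)$. Here $d$ may depend on $n$ in any way.*

**What Theorem 4.2 says.** (Proof: Appendix A.2.) Parts (a) and (b) have exactly the constants of [PW]. Part (c) contains the original statement, which has $\max\{d,2\log n\}$ in place of the sum.

**Corollary 4.3 (Gaussian location, fixed fraction).** *Let $\Theta=\mathcal X=\mathbb R^d$, $P=\mathcal N(\mu_0,\sigma^2I_d)$, $\nu_\mu=\delta_\mu$ and $c(x,y)=\|x-y\|^2$. Fix $r\ge1$, $\epsilon_n=\epsilon<1/2$, and a constant $c_\lambda>2$ with $c_\lambda^2>\frac{1-\epsilon}{r(1-2\epsilon)}$. Put*

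$$u_n=\sigma\big(\sqrt d+\sqrt{2\log(2n^2)}\big),\qquad\lambda_n=c_\lambda^2u_n^2,\qquad b_n=\sqrt{\lambda_n}.$$

*There is a constant $C_D=C_D(r,\epsilon,c_\lambda)$ with the following property. Suppose that all outliers are at distance at least $D_n\ge C_Du_n$ from $\mu_0$. Then minimizers exist and, with probability at least $1-1/n$, every minimizer $\hat\mu$ satisfies $\hat{\mathcal O}=\mathcal O$ and*

$$\|\hat\mu-\mu_0\|\le\sigma\frac{\sqrt d+\sqrt{2\log(2n)}}{\sqrt{n-m}}+\mathbb 1\{r>1\}\,\frac{\epsilon}{1-\epsilon}\sqrt{\lambda_n}\Big(\frac{\sqrt{\lambda_n}}{D_n-b_n}\Big)^{\frac{r+1}{r-1}}.$$

*On the same event, $\hat\mu$ equals the inlier mean $\bar x_{\mathcal I}$ when $r=1$.*

**What Corollary 4.3 says.** (Proof: Appendix A.3.) Every $c_\lambda$ admitted by [PW, Corollary E.9] is admitted here, since that result requires $c_\lambda>2$ and $c_\lambda^2>\frac{2(1-\epsilon)}{r(1-2\epsilon)}$. Its radius $b_n$ is at least $u_n+\sqrt{\lambda_n}$, so our bias term is no larger.

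### 4.2 Where the proof is shorter

Table 1 lists what each proof needs. Three short deductions are the same in both: the comparison of $\hat\theta_n$ with $\theta_0$ in (a), the union bound in (b), and the count in the first half of (c).

Table 1: Ingredients of the two proofs. Labels in the middle column refer to [PW].

| Step | [PW] | This paper |
|---|---|---|
| $F_n$ is close to $J$ | A total-variation bound by cutting and rebuilding a plan, and a transport bound by gluing, chained through $P_{\mathcal I}$ (D.4, D.5) | Two infima over one set |
| Existence | $\mathrm{OT}_{d_\lambda}$ metrizes weak convergence (D.4, D.5) | Tightness of plans |
| Bounded differences of $T_n$ | $\mathrm{OT}_{d_\lambda}$ is a metric dominated by $\lambda\,\mathrm{TV}$ (D.4, D.5) | Read off from (3) |
| Gaussian necessity | Coordinate ranges with the Mills ratio, sample variance with the Laurent–Massart inequality, and a case split (E.10) | One second moment and one count |
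| Fixed fraction | Derivatives of $\rho$, exclusion of data from the threshold sphere, and separate arguments for $r=1$ and $r>1$ (E.1, E.2, E.7–E.9) | One comparison and one weighted mean, for all $r$ |

## 5 Limitations and Conclusion

**Limitations.** We reprove the three numbered results of [PW, Section 4], and not the further results in its appendices. In particular, we do not recover the exponential convergence rates of its Proposition E.10. Nor do we prove uniqueness of the minimizer for $r>1$, which Corollary 4.3 does not assert; Table 1 therefore does not count the Hessian argument used for it. We have not optimized $C_D$.

**Conclusion.** The guarantees for PW-ROT follow from the variational definitions of the transport value and of the cost, together with a symmetry argument. Beyond elementary probability, the proofs use McDiarmid's inequality once and, for existence only, Prokhorov's theorem.

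## A Proofs of the Main-Text Results

### A.1 Proof of Proposition 4.1

Write $F_n(\theta)$ as in (3), and divide the sum into its inlier and outlier parts. A list $(\beta_i)_{i\in\mathcal I}$ extends to a splitting of $\nu_\theta$ exactly when $\frac1n\sum_{i\in\mathcal I}\beta_i\le\nu_\theta$, because the remainder can be shared equally among the outliers. The infimum of the inlier part is therefore $(1-\epsilon_n)\hat Q_n(\theta)$.

For $i\in\mathcal O$ we have $\rho(\lambda+\Delta)-\lambda\mathbb 1_U(y)\le h(x_i,y)\le\lambda$. Also $\frac1n\sum_{i\in\mathcal O}\beta_i(U)\le\nu_\theta(U)\le\tau$. Hence, for every splitting, the outlier part lies between $\epsilon_n\rho(\lambda+\Delta)-\lambda\tau$ and $\epsilon_n\lambda$. □

### A.2 Proof of Theorem 4.2

Write $\lambda=\lambda_n$.

**Part (a).** Fix the sample and $\xi>0$. By (3), choose a splitting $(\beta_i)_{i\in\mathcal I}$ of $P$ whose $d_\lambda$-cost is at most $T_n+\xi$. Setting $\beta_i=P$ for $i\in\mathcal O$ gives a splitting of $P$ with $n$ members. Draw a uniform label $K\in\{1,\dots,n\}$, and then draw $X$ from $\beta_K$. Then $X\sim P$ and

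$$\mathbb E\,d_\lambda(x_K,X)\le T_n+\xi+\lambda\epsilon_n .$$

Consider all joint laws of $(K,X,Y)$ in which $(K,X)$ has this law and $Y\sim\nu_\theta$. Over this one set,

$$F_n(\theta)=\inf\mathbb E\,h(x_K,Y),\qquad J(\theta)=\inf\mathbb E\,h(X,Y).$$

For the first identity, the conditional laws of $Y$ given $K$ form a splitting of $\nu_\theta$, and any splitting is obtained by drawing $Y$ from its $K$th member. For the second, $(X,Y)$ couples $P$ and $\nu_\theta$, and any coupling is obtained by drawing $(X,Y)$ first and then $K$ with the probabilities $\mathbb P(K=i\mid X)$.

By (4), the two integrands differ by at most $d_\lambda(x_K,X)$. Letting $\xi\downarrow0$ gives $|F_n-J|\le s_n/2$ on $\Theta$. Consequently

$$\{F_n\le F_n(\theta_0)\}\subseteq\{M\le s_n\}. \tag{5}$$

Every minimizer thus has $M(\hat\theta_n)\le s_n$, so $\|\hat\theta_n-\theta_0\|\le b(s_n)$. Under the additional hypotheses, $\min\{\|\hat\theta_n-\theta_0\|^2,t_0^2\}\le s_n/\kappa<t_0^2$, which gives the second bound.

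For existence, the right side of (5) is compact, so some minimizing sequence $\theta_j$ converges to a point $\bar\theta$. Choose couplings of $P_n$ and $\nu_{\theta_j}$ whose costs tend to $\inf F_n$. By Prokhorov's theorem, tightness and relative weak compactness are equivalent on a Polish space. The marginals converge, so the couplings are tight and have a weak limit point. It couples $P_n$ and $\nu_{\bar\theta}$, and its cost is $\inf F_n$ because $h$ is bounded and continuous. Thus $\bar\theta$ is a minimizer.

**Part (b).** McDiarmid's inequality (McDiarmid, 1989) concerns a measurable function $f$ of $N$ independent variables that changes by at most $a$ when one variable is changed. It states that $\mathbb P(f>\mathbb Ef+s)\le e^{-2s^2/(Na^2)}$ for $s>0$.

In formula (3) for $T_n$, each inlier enters one summand, which lies in $[0,\lambda/N]$. We may therefore take $a=\lambda/N$, and $T_n\le t_n(\delta)$ with probability at least $1-\delta$. On that event, (a) gives $\|\hat\theta_n-\theta_0\|\le b(\bar s_n)\le t$. By a union bound, all inliers lie in $\mathcal G_\lambda(t)$ with probability at least $1-\delta$. On both events, the definitions of $\mathcal G_\lambda(t)$ and $\mathcal B_\lambda(t)$ give $\hat{\mathcal O}=\mathcal O$.

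**Part (c).** By Chebyshev's inequality, a binomial variable whose mean diverges tends to infinity in probability. Applied to the number of inliers in $S_n$, this proves the first assertion.

For the Gaussian assertion, put $z_i=(x_i-\theta_0)/\sigma$, $\gamma=1-\eta/2$ and $s=\gamma(d+2\log n)$. Define

$$H=\{i\in\mathcal I:\|z_i\|^2\ge s\},\qquad k=|H|,\qquad V=\frac{\|\sum_{i\in H}z_i\|^2}{\sum_{i\in H}\|z_i\|^2},$$

with $V=0$ if $k=0$. By Cauchy–Schwarz, $V\le k$. When $k\ge1$, the mean minimizes the sum of squared distances, so for all $v\in\mathbb R^d$ simultaneously,

$$\max_{i\in\mathcal I}\|z_i-v\|^2\ \ge\ \frac1k\sum_{i\in H}\|z_i\|^2-\Big\|\frac1k\sum_{i\in H}z_i\Big\|^2\ \ge\ \Big(1-\frac Vk\Big)s. \tag{6}$$

Changing the sign of one $z_i$ preserves the joint law, the set $H$ and the denominator of $V$. The cross terms in $V$, which are bounded, therefore have mean zero. Hence $\mathbb EV\le1$.

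It remains to count $H$. Let $a^2=\gamma(1+2\log n)$ with $a>0$, and let $\varphi$ be the standard normal density. Requiring the first coordinate to lie in $[a,a+1]$ gives

$$\mathbb P(\|z_i\|^2\ge s)\ \ge\ \varphi(a+1)\;\mathbb P\big(\chi^2_{d-1}\ge\gamma(d-1)\big),$$

where $\chi_0^2=0$. The first factor is $n^{-\gamma+o(1)}$. The second is positive for each $d$ and tends to one as $d\to\infty$ by the law of large numbers, so it is bounded away from zero uniformly in $d$. Since $N>n/2$, we get $\mathbb Ek\to\infty$.

Thus $k\to\infty$ in probability, and $V/k\to0$ in probability by Markov's inequality. With probability tending to one, the right side of (6) then exceeds $(1-\eta)(d+2\log n)\ge\lambda_n/\sigma^2$. On that event, every center flags an inlier. □

### A.3 Proof of Corollary 4.3

For the point target there is only one coupling, so (1) gives

$$nF_n(\mu)=\min_{w\in[0,1]^n}\Phi(\mu,w),\qquad\Phi(\mu,w)=\sum_{i=1}^n\Big[\tfrac1rw_i^r\|x_i-\mu\|^2+\lambda_n(1-w_i)\Big].$$

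The function $F_n$ is continuous, and projecting $\mu$ onto the convex hull of the data increases no distance, so minimizers exist. Let $\hat\mu$ be any of them and put $w_i=w^\star(\|x_i-\hat\mu\|^2)$. Then $(\hat\mu,w)$ minimizes $\Phi$ jointly.

*The event.* Let $Z\sim\mathcal N(0,I_d)$ and $t>0$. Markov's inequality for $e^{\zeta\|Z\|^2/2}$, with $\zeta=1-d/(\sqrt d+t)^2$, gives the usual bound

$$\mathbb P(\|Z\|>\sqrt d+t)\le(1+t/\sqrt d)^d\,e^{-t\sqrt d-t^2/2}\le e^{-t^2/2}.$$

Apply it to each inlier and to the inlier mean. With probability at least $1-N/(2n^2)-1/(2n)\ge1-1/n$,

$$\max_{i\in\mathcal I}\|x_i-\mu_0\|\le u_n,\qquad\|\bar x_{\mathcal I}-\mu_0\|\le\sigma\frac{\sqrt d+\sqrt{2\log(2n)}}{\sqrt N}. \tag{7}$$

The rest of the proof is deterministic on this event.

*The constants.* Translate by $\mu_0$ and divide all lengths by $\sqrt{\lambda_n}$. This divides $\Phi$ by $\lambda_n$ and preserves weights and flags. The threshold is now $1$, the inliers have norm at most $u=1/c_\lambda<1/2$, and the outliers have norm at least $D=D_n/\sqrt{\lambda_n}$. The hypothesis on $c_\lambda^2$ says that

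$$\omega:=1-\frac mN-\frac{u^2}r=\frac{1-2\epsilon}{1-\epsilon}-\frac1{rc_\lambda^2}\in(0,1).$$

For $s>1$, define the pull of a point at distance $s$ by

$$\psi(s):=s\,w^\star(s^2)^r=\begin{cases}s^{-(r+1)/(r-1)},&r>1,\\0,&r=1.\end{cases}$$

This function is nonincreasing and tends to zero. Fix $s_0>1$ with $\psi(s_0)\le(1-2u)\omega^r$, and take $C_D=c_\lambda(u+\omega^{(1-r)/2}+s_0)$. Then

$$D\ge u+\omega^{(1-r)/2}+s_0>2.$$

*Step 1 (compare with the true labels).* Let $\mathbb 1_{\mathcal I}$ give weight one to inliers and zero to outliers. By joint minimality,

$$\sum_{i\in\mathcal I}(1-w_i)\le\Phi(\hat\mu,w)\le\Phi(0,\mathbb 1_{\mathcal I})\le\frac{Nu^2}r+m .$$

So the inlier weights have average at least $\omega$. Some inlier therefore has $w_i\ge\omega$, and by (2) it lies within $\omega^{(1-r)/2}$ of $\hat\mu$. It follows that every outlier is at distance at least $D-u-\omega^{(1-r)/2}\ge s_0>1$ from $\hat\mu$. Every outlier is flagged.

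*Step 2 (freeze the weights).* The point $\hat\mu$ minimizes the quadratic $\Phi(\cdot,w)$, so

$$\sum_{i\in\mathcal I}w_i^r(\hat\mu-x_i)=\sum_{j\in\mathcal O}w_j^r(x_j-\hat\mu). \tag{8}$$

By Step 1, the right side has norm at most $m\psi(s_0)$, and Jensen's inequality gives $\sum_{i\in\mathcal I}w_i^r\ge N\omega^r$. A weighted mean of inliers has norm at most $u$. Dividing (8) by $\sum_{i\in\mathcal I}w_i^r$ therefore yields

$$\|\hat\mu\|\le u+\frac{m\,\psi(s_0)}{N\omega^r}\le1-u .$$

Every inlier is thus within distance $1$ of $\hat\mu$, so it is unflagged and has weight one. This proves $\hat{\mathcal O}=\mathcal O$.

*Step 3 (read off the error).* The left side of (8) now equals $N(\hat\mu-\bar x_{\mathcal I})$, and every outlier is at distance at least $D-1>1$ from $\hat\mu$. Hence

$$\|\hat\mu-\bar x_{\mathcal I}\|\le\frac{\epsilon}{1-\epsilon}\,\psi(D-1),$$

which is zero for $r=1$. Restoring the scale and adding the second bound in (7) gives the stated inequality. □
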